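\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lrb}{\mathcal{L}_{\rm RB}}
\newcommand{\htheta}{\widehat{\theta}}
\newcommand{\bgamma}{\bar{\gamma}}

\title{A Short Proof of the Error Bound for Data-driven Rank Breaking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rank-breaking estimates the utilities of a Plackett--Luce model by splitting partial rankings into weighted pairwise comparisons. Khetan and Oh bounded its error in terms of the spectral gap of a comparison graph. Most of their proof is spent on a random Hessian built from strongly dependent comparisons. We give a short proof of their theorem, based on one observation: the Hessian contributed by each user dominates a fixed multiple of an orthogonal projection. The mean of that projection is bounded by a telescoping product, and no variance calculation is needed. The argument also improves the constants and shows that the sample size hypothesis of the theorem can be deleted.
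\end{abstract}

\section{Introduction}
\label{sec:intro}

The likelihood of a partial ranking is a sum over all total orders that extend it, and can be expensive to evaluate. Rank-breaking replaces it by a product over pairwise comparisons. Azari Soufiani, Parkes and Xia \cite{APX14} determined which comparisons can be kept without losing consistency. Khetan and Oh \cite{KO16} showed how to weight them, and proved a finite-sample error bound for the resulting estimator. This paper gives a simpler proof of that bound, in the same generality.

\bigskip
{\bf Problem formulation.}
There are $d\geq 2$ items, whose unknown utilities $\theta^*$ lie in
\[
\Omega_b \equiv \Big\{\theta\in\reals^d \;:\; \sum_{i}\theta_i=0,\ \ \max_i|\theta_i|\leq b\Big\}.
\]
User $j\in[n]$ is offered a fixed set $S_j\subseteq[d]$ of $\kappa_j\geq2$ items and ranks it, independently of the other users, according to the Plackett--Luce (PL) model. This means that the items $\sigma_j(1),\sigma_j(2),\ldots$ are drawn from $S_j$ one at a time without replacement, and each draw picks a remaining item $i$ with probability proportional to $w_i\equiv e^{\theta_i^*}$.

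\bigskip
{\bf Rank-breaking.}
For each user, $\ell_j\geq1$ positions $1\leq p_{j,1}<\cdots<p_{j,\ell_j}<\kappa_j$ are fixed in advance. For every $a\in[\ell_j]$ the data reveal
\[
s_{j,a}\equiv\sigma_j(p_{j,a})\qquad\text{and}\qquad R_{j,a}\equiv\{\sigma_j(p):p\geq p_{j,a}\}.
\]
The item $s_{j,a}$ is called a {\em separator}, and $R_{j,a}$ is the set from which it was drawn. The size of this set, $r_{j,a}\equiv\kappa_j-p_{j,a}+1\geq2$, is not random. Rank-breaking keeps the $r_{j,a}-1$ comparisons won by each separator.

\bigskip
{\bf Algorithm.}
The data-driven estimator of \cite{KO16} gives each of these comparisons the weight $\lambda_{j,a}=1/(\kappa_j-p_{j,a})$. It is any maximizer $\htheta$ over $\Omega_b$ of
\begin{equation}\label{eq:estimator}
\Lrb(\theta)\equiv\sum_{j=1}^n\sum_{a=1}^{\ell_j}f_{j,a}(\theta),\qquad
f_{j,a}(\theta)\equiv\frac1{r_{j,a}-1}\sum_{i\in R_{j,a}\setminus\{s_{j,a}\}}\log\frac{e^{\theta_{s_{j,a}}}}{e^{\theta_{s_{j,a}}}+e^{\theta_i}}\;.
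\end{equation}

\bigskip
{\bf Contributions.}
As in \cite{KO16}, we bound the error by the norm of the gradient divided by the curvature. The difficult part is the curvature. The original proof estimates the probabilities of given positions from below and from above \cite[Lemmas 14 and 15]{KO16}, each time by comparing nested sums over partial rankings with those of an auxiliary PL model. It then bounds the expected square of each user's Laplacian row by row, in order to apply the matrix Bernstein inequality.

We instead replace all the comparisons won by a separator with a single unit vector, which contrasts the separator with the average of the items below it. The vectors of one user are orthonormal, whatever the ranking. The curvature is therefore bounded below by a sum of independent projections, and for such a sum it suffices to bound the mean. This removes the upper bound on position probabilities and the whole second moment calculation. The mean requires only the probability that two given items have not yet been drawn, which we bound one draw at a time, without nested sums or an auxiliary model. The only result used without proof is the matrix Chernoff inequality.

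\bigskip
{\bf Notations.}
Write $N\equiv\sum_j\ell_j$ for the effective sample size and $B\equiv e^{2b}$, so that $w_i\leq Bw_{i'}$ for all $i,i'$. The standard basis vectors are $e_i$, the indicator vector of a set $R$ is $\one_R$, and $\one\equiv\one_{[d]}$. For symmetric matrices, $\succeq$ is the semidefinite order and $\lambda_2$ is the second smallest eigenvalue. Statements of \cite{KO16} are numbered as in its arXiv version.

\section{Comparison Graph and the Graph Laplacian}

The complete graph on $R\subseteq[d]$ has Laplacian
\[
K_R\equiv\sum_{i<i'\in R}(e_i-e_{i'})(e_i-e_{i'})^\top=|R|\,{\rm diag}(\one_R)-\one_R\one_R^\top .
\]

\begin{definition}[Comparison graph \cite{KO16}]
The comparison graph is the weighted graph on $[d]$ with Laplacian $L$ and rescaled spectral gap $\alpha$ given by
\begin{equation}\label{eq:L}
L\equiv\sum_{j=1}^n\frac{\ell_j}{\kappa_j(\kappa_j-1)}K_{S_j},\qquad \alpha\equiv\frac{(d-1)\lambda_2(L)}{N}\;.
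\end{equation}
\end{definition}

Since $L$ has trace $N$, we have $\alpha\leq1$. We assume $\alpha>0$, as the bounds below are otherwise vacuous. The positions of the separators enter through
\[
\gamma\equiv\min_{j}\Big(1-\frac{p_{j,\ell_j}}{\kappa_j}\Big)^{\lceil 2B\rceil-2}
\qquad\text{or}\qquad
\bgamma\equiv\min_j\frac1{\ell_j}\sum_{a=1}^{\ell_j}\Big(\frac{r_{j,a}}{\kappa_j}\Big)^{2B-2}.
\]
The first quantity is the one in \cite{KO16}, and the second is the one our proof produces. Comparing bases and exponents gives $0<\gamma\leq\bgamma\leq1$.

\section{Main Results}

\subsection{Upper Bound on the Error}

\begin{theorem}\label{thm:main}
For any $n\geq 1$ and $\theta^*\in\Omega_b$, with probability at least $1-3d^{-3}$, the estimator defined by \eqref{eq:estimator} satisfies
\begin{equation}\label{eq:main}
\frac1{\sqrt d}\big\|\htheta-\theta^*\big\|_2\;\leq\;\frac{3\sqrt3\,(1+e^{2b})^2}{\alpha\bgamma}\sqrt{\frac{d\log d}{N}}\;.
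\end{equation}
\end{theorem}

The main theorem of Khetan and Oh \cite[Theorem 2]{KO16} is this bound with $4\sqrt2\,e^{4b}/\gamma$ in place of $3\sqrt3/\bgamma$, with probability $1-3e^3d^{-3}$, and under the further hypothesis
\[
N\;\geq\;\frac{2^{11}e^{18b}\,\eta\,\log(\max_j\ell_j+2)^2}{\alpha^2\gamma^2\beta}\,d\log d .
\]
Here $\beta\leq1$ measures the balance of the degrees of the comparison graph, and $\eta\geq1$ depends on the positions of the separators. Since $3\sqrt3<4\sqrt2$ and $\bgamma\geq\gamma$, Theorem \ref{thm:main} contains their theorem. The proof is in Section \ref{sec:proof_main}.

\subsection{The Special Case of Top-$\ell$ Separators}

When users report the top of their rankings, $\gamma$ can be very small, and \cite[Theorem 5]{KO16} treats this case by a separate argument for the different weights $1/\kappa_j$. For the data-driven weights, Theorem \ref{thm:main} applies directly. If $p_{j,a}=a$, then the $r_{j,a}$ are the $\ell_j$ largest elements of $[\kappa_j]$, so
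$\bgamma\geq\min_j\kappa_j^{-1}\sum_{r=1}^{\kappa_j}(r/\kappa_j)^{2B-2}\geq\int_0^1x^{2B-2}dx$.

\begin{corollary}
If $p_{j,a}=a$ for all $j$ and $a$, then Theorem \ref{thm:main} holds with $1/(2e^{2b}-1)$ in place of $\bgamma$.
\end{corollary}

\subsection{Other Choices of the Weights}

Given arbitrary fixed weights $\lambda_{j,a}>0$, put
\[
\omega_{j,a}\equiv\lambda_{j,a}(r_{j,a}-1),\qquad W\equiv\sum_{j,a}\omega_{j,a},\qquad V\equiv\sum_{j,a}\lambda_{j,a}^2\,r_{j,a}(r_{j,a}-1).
\]
Define $L_\omega$ and $\alpha_\omega$ by \eqref{eq:L}, with $\sum_a\omega_{j,a}$ in place of $\ell_j$ and $W$ in place of $N$. Let $\omega_{\max}\equiv\max_{j,a}\omega_{j,a}$.

\begin{theorem}\label{thm:weights}
If $W\geq72e^{2b}\omega_{\max}\,d\log d/(\alpha_\omega\gamma)$, then with probability at least $1-3d^{-3}$, any maximizer $\htheta$ of $\sum_{j,a}\omega_{j,a}f_{j,a}$ over $\Omega_b$ satisfies
\[
\frac1{\sqrt d}\big\|\htheta-\theta^*\big\|_2\;\leq\;\frac{4(1+e^{2b})^2}{\alpha_\omega\gamma}\,\frac{\sqrt{Vd\log d}}{W}\;.
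\]
\end{theorem}

This contains the version for general weights in \cite[Theorem 8]{KO16}. That result has the constant $4\sqrt2e^{4b}$ in place of $4$, and assumes $W\geq2^6e^{18b}\eta\delta\,d\log d/(\alpha_\omega^2\beta\gamma^2\tau)$, where by definition $\delta\geq4\omega_{\max}^2$ and $\tau\leq\omega_{\max}$. Section \ref{sec:proof_weights} gives the proof.

\section{Related Work}

The closest work is \cite{KO16}, whose argument is, to our knowledge, the only earlier proof of the theorem for arbitrary offerings and separators. We keep its outer structure: the comparison of gradient and curvature, and the treatment of the gradient as a vector martingale. Hajek, Oh and Xu \cite{HOX14} used the same structure for complete rankings of subsets. Khetan and Oh later extended their analysis to higher-order breakings \cite{KO18}, again under a sample size hypothesis. Vojnovi\'c and Yun \cite{VY17} applied the matrix Chernoff inequality to rank-breaking when each user reports only a top choice, a case in which there is no dependence between separators to handle.

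The event that two items are both still undrawn is a familiar way to study PL curvature. It appears in the Hessian of \cite{HOX14}, underlies the random Laplacian of Seshadri, Ragain and Ugander \cite{SRU20}, and is treated through stagewise hazards by Goswami \cite{Gos26}. Estimates like our \eqref{eq:survival} go back to \cite{KO16,KO18}, and the exponent $2e^{2b}-2$ already occurs in \cite{KO18}.

Our unit vectors are the classical Helmert contrasts \cite{Lan65}, taken in the order of the ranking. We have not seen them used to analyze rank-breaking. Lemma \ref{lem:azuma}, and the use of $\cosh$ to prove it, are found in Pinelis \cite{Pin94}; see also \cite{KS91}. We include a proof because it takes only a few lines.

\section{Discussion}

Once the comparisons of a user are reduced to a projection, their number and their dependence no longer affect the concentration step. This is why $\beta$, $\eta$ and $\max_j\ell_j$ disappear. That step needs only $N\geq72e^{2b}d\log d/(\alpha\bgamma)$, and below this threshold \eqref{eq:main} holds because $\Omega_b$ is bounded. Deleting the hypothesis therefore does not mean that very small samples are informative. We have not tried to optimize the factor $\log d$ or the dependence on $b$.

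\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}
\label{sec:proof_main}

When only one separator is being considered, we drop the indices $j,a$ and write $S,\kappa,R,r,s,f$. To this separator we attach the vector $u=u_{j,a}$ given by
\begin{equation}\label{eq:u}
u\;\equiv\;\frac1{\sqrt{r(r-1)}}\sum_{i\in R\setminus\{s\}}(e_s-e_i)\;=\;\frac{re_s-\one_R}{\sqrt{r(r-1)}}\;.
\end{equation}
The theorem follows from two lemmas, which are proved below.

\begin{lemma}\label{lem:curvature}
The vectors \eqref{eq:u} have the following properties.
\begin{enumerate}
\item[(i)] For each $j$, the vectors $u_{j,1},\ldots,u_{j,\ell_j}$ are orthonormal and lie in $\one^\perp$.
\item[(ii)] $\displaystyle-\nabla^2f(\theta)\succeq\frac{B}{(1+B)^2}\,uu^\top$ for all $\theta\in\Omega_b$.
\item[(iii)] $\displaystyle\E[uu^\top]\succeq\frac1B\Big(\frac r\kappa\Big)^{2B-2}\frac{K_S}{\kappa(\kappa-1)}$.
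\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:gradient}
With probability at least $1-2d^{-3}$, we have $\|\nabla\Lrb(\theta^*)\|_2\leq\sqrt{12N\log d}$.
\end{lemma}

We also use the matrix Chernoff inequality \cite[Theorem 1.1 and Remark 5.3]{Tro12}. It states that if $Q_1,\ldots,Q_n$ are independent random symmetric operators on an $m$-dimensional Euclidean space, with $0\preceq Q_j\preceq I$ and $\sum_j\E[Q_j]\succeq\mu I$ for some $\mu>0$, then
\begin{equation}\label{eq:chernoff}
\PP\Big[\lambda_{\min}\Big(\sum_jQ_j\Big)\leq t\mu\Big]\;\leq\; m\,e^{-(1-t)^2\mu/2}\qquad\text{for }t\in[0,1].
\end{equation}

Set $\mu\equiv\alpha\bgamma N/(Bd)$. Since $\alpha\bgamma\leq1$ and $(1+B)^2\geq4B$, the right side of \eqref{eq:main} is at least $12\sqrt{3B\log d/\mu}$. If $\mu<72\log d$, this exceeds $\sqrt6\,e^b$, while the left side is at most $2b$. So we may assume $\mu\geq72\log d$.

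Let $Q_j\equiv\sum_au_{j,a}u_{j,a}^\top$ and $Q\equiv\sum_jQ_j$. The $Q_j$ are independent, and by (i) they are orthogonal projections acting on $\one^\perp$. By (iii), $\E[Q]\succeq(\bgamma/B)L$, which is at least $\mu I$ on $\one^\perp$. Applying \eqref{eq:chernoff} on $\one^\perp$ with $t=2/3$ gives
\begin{equation}\label{eq:gap}
\lambda_2(Q)\geq2\mu/3\qquad\text{with probability at least }1-de^{-\mu/18}\geq1-d^{-3}.
\end{equation}

Let $\Delta\equiv\htheta-\theta^*\in\one^\perp$. As $\Omega_b$ is convex, the function $h(t)\equiv\Lrb(\theta^*+t\Delta)$ attains its maximum over $[0,1]$ at $t=1$. Hence, by (ii),
\begin{equation}\label{eq:basic}
0\;\leq\;h'(1)\;=\;h'(0)+\int_0^1h''(t)\,dt\;\leq\;\|\nabla\Lrb(\theta^*)\|_2\|\Delta\|_2-\frac{B}{(1+B)^2}\lambda_2(Q)\|\Delta\|_2^2 .
\end{equation}
By \eqref{eq:gap} and Lemma \ref{lem:gradient}, with probability at least $1-3d^{-3}$,
\[
\|\Delta\|_2\;\leq\;\frac{(1+B)^2}{B}\cdot\frac{3}{2\mu}\sqrt{12N\log d}\;=\;\frac{3\sqrt3\,(1+B)^2\,d}{\alpha\bgamma}\sqrt{\frac{\log d}{N}}\;,
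\]
which is \eqref{eq:main}. \qed

\subsubsection{Proof of Lemma \ref{lem:curvature}}

(i) The nonzero entries of $re_s-\one_R$ are one entry $r-1$ and $r-1$ entries $-1$. So $u$ has norm one and its entries sum to zero. The vector of any later separator of the same user is supported in $R\setminus\{s\}$, where $u$ is constant. Its entries sum to zero, so it is orthogonal to $u$.

\medskip\noindent
(ii) Put $y_i\equiv e^{\theta_s-\theta_i}\in[1/B,B]$, so that $y_i/(1+y_i)^2\geq B/(1+B)^2$. For any $x\in\reals^d$,
\[
-x^\top\nabla^2f(\theta)x\;=\;\frac1{r-1}\sum_{i\in R\setminus\{s\}}\frac{y_i\,(x_s-x_i)^2}{(1+y_i)^2}\;\geq\;\frac{B}{(1+B)^2}\,(u^\top x)^2,
\]
because $(u^\top x)^2\leq r^{-1}\sum_{i\in R\setminus\{s\}}(x_s-x_i)^2$ by the Cauchy--Schwarz inequality.

\medskip\noindent
(iii) Given $R$, each of its items is the separator with probability at least $1/(Br)$. Expanding the product shows that $\sum_{i\in R}(re_i-\one_R)(re_i-\one_R)^\top=rK_R$. Therefore
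\begin{equation}\label{eq:mean}
\E[uu^\top]\;\succeq\;\frac{\E[K_R]}{Br(r-1)}\;=\;\frac1{Br(r-1)}\sum_{i<i'\in S}\PP[i,i'\in R]\,(e_i-e_{i'})(e_i-e_{i'})^\top .
\end{equation}
Suppose that $m>r$ items remain to be drawn, including $i$ and $i'$. Each of $w_i,w_{i'}$ is at most $B$ times the average weight of the other $m-2$ items. Writing $q\equiv2B-2\geq0$, the next draw thus avoids both $i$ and $i'$ with conditional probability at least
\[
\frac{m-2}{m-2+2B}\;=\;\frac{m-2}{m}\cdot\frac1{1+q/m}\;\geq\;\frac{m-2}{m}\,e^{-q/m}\;\geq\;\frac{m-2}{m}\Big(\frac{m-1}{m}\Big)^q .
\]
The product over $m=r+1,\ldots,\kappa$ telescopes, and gives
\begin{equation}\label{eq:survival}
\PP[i,i'\in R]\;\geq\;\frac{r(r-1)}{\kappa(\kappa-1)}\Big(\frac r\kappa\Big)^q .
\end{equation}
Substituting this into \eqref{eq:mean} proves (iii). \qed

\subsubsection{Proof of Lemma \ref{lem:gradient}}

We use the Azuma--Hoeffding inequality in its Euclidean form.

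\begin{lemma}\label{lem:azuma}
Let $X_1,\ldots,X_N$ be martingale differences in $\reals^d$ with $\|X_k\|_2\leq c_k$ for constants $c_k>0$, and let $v\equiv\sum_kc_k^2$. Then $\PP[\|\sum_kX_k\|_2\geq t]\leq2e^{-t^2/(2v)}$ for all $t>0$.
\end{lemma}

Reveal the rankings one user after another, and one draw at a time. The gradient $\nabla\Lrb(\theta^*)$ is the sum over the $N$ separators of
\[
X\;\equiv\;\nabla f(\theta^*)\;=\;\frac1{r-1}\sum_{i\in R\setminus\{s\}}\frac{w_i}{w_s+w_i}(e_s-e_i).
\]
The draws made before $s$ determine $R$. Given those draws, the mean of $X$ is
\[
\frac1{(r-1)\sum_{i\in R}w_i}\;\sum_{i,i'\in R}\frac{w_{i'}w_i}{w_{i'}+w_i}(e_{i'}-e_i)\;=\;0,
\]
since the summand is antisymmetric in $i,i'$. In absolute value, entry $s$ of $X$ is at most $1$, and its other $r-1$ nonzero entries are at most $1/(r-1)$. Thus the vectors $X$ are martingale differences with
\begin{equation}\label{eq:increment}
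\|X\|_2^2\;\leq\;\frac r{r-1}\;\leq\;2 .
\end{equation}
Now apply Lemma \ref{lem:azuma} with $v=2N$ and $t=\sqrt{6v\log d}$. \qed

\subsubsection{Proof of Lemma \ref{lem:azuma}}

Fix $z>0$ and $x\in\reals^d$, and let $X$ have mean zero and $\|X\|_2\leq c$. Then $\|x+X\|_2^2\leq Y\equiv\|x\|_2^2+2x^\top X+c^2$. The variable $Y$ lies in the interval with endpoints $(\|x\|_2\pm c)^2$, and its mean is the midpoint. The function $y\mapsto\cosh(z\sqrt y)$ is a power series with nonnegative coefficients, so it is increasing and convex for $y\geq0$. Bounding it by its chord,
\[
\E\cosh(z\|x+X\|_2)\;\leq\;\frac{\cosh(z\|x\|_2+zc)+\cosh(z\|x\|_2-zc)}2\;=\;\cosh(z\|x\|_2)\cosh(zc).
\]
Applying this conditionally at each step gives $\E\cosh(z\|\sum_kX_k\|_2)\leq\prod_k\cosh(zc_k)\leq e^{z^2v/2}$. By Markov's inequality, the probability in the lemma is at most $2e^{-zt+z^2v/2}$. Take $z=t/v$. \qed

\subsection{Proof of Theorem \ref{thm:weights}}
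\label{sec:proof_weights}

Now take $Q_j\equiv\sum_a(\omega_{j,a}/\omega_{\max})u_{j,a}u_{j,a}^\top$, $Q\equiv\sum_jQ_j$ and $\mu\equiv\alpha_\omega\gamma W/(Bd\,\omega_{\max})$. The hypothesis says that $\mu\geq72\log d$. Lemma \ref{lem:curvature}(i) gives $0\preceq Q_j\preceq I$. Since $(r_{j,a}/\kappa_j)^{2B-2}\geq\gamma$, part (iii) gives $\E[Q]\succeq\gamma L_\omega/(B\omega_{\max})$, which is at least $\mu I$ on $\one^\perp$. Hence \eqref{eq:gap} holds as before. By \eqref{eq:increment} and Lemma \ref{lem:azuma} with $v=V$, the gradient of the weighted objective at $\theta^*$ has norm at most $\sqrt{6V\log d}$, with probability at least $1-2d^{-3}$. Finally, by part (ii), inequality \eqref{eq:basic} holds for the weighted objective with $\omega_{\max}Q$ in place of $Q$. So with probability at least $1-3d^{-3}$,
\[
\|\htheta-\theta^*\|_2\;\leq\;\frac{(1+B)^2}{B}\cdot\frac{3\sqrt{6V\log d}}{2\mu\,\omega_{\max}}\;=\;\frac{3\sqrt6}{2}\cdot\frac{(1+B)^2\,d\sqrt{V\log d}}{\alpha_\omega\gamma W}\;,
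\]
and $3\sqrt6/2<4$. \qed

\end{document}
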